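# A short proof of the optimality of the right invariant prior for Wishart distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice of a prior distribution is a basic problem in the prediction of sample variance-covariance matrices. Oda and Komaki considered a family of enriched standard conjugate priors for real and complex Wishart distributions. They proved that the Kullback–Leibler risk of the Bayesian predictive distribution is convex in the hyperparameter and is minimized at the right invariant prior. We give a short proof of their theorem for all block sizes and all degrees of freedom. Reversing the order of two block Cholesky factors shows that the excess risk is the gap between the log-normalizer of an exponential family and its tangent plane. Convexity and optimality then follow together from Hölder's inequality. The proof evaluates no normalizing constant and uses neither polygamma functions nor the theory of Haar measures.

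*Keywords:* Bayesian Prediction, Cholesky Factorization, Exponential Family, Objective Bayes, Wishart Distribution

*2020 MSC:* Primary 62C10, Secondary 62H12

## 1. Introduction

Many non-informative priors have been proposed for the variance-covariance matrix of a normal distribution (see [1, 5] for examples). One way to compare them is through the Kullback–Leibler risks of their predictive distributions. Oda and Komaki [16] made this comparison for Wishart distributions, within a subfamily $\{\pi_{\mathbf t}\}$ of the enriched standard conjugate priors of [5]. Their main result (Theorem 2 in [16]) states that the risk is a convex function of $\mathbf t$ and is smallest at the right invariant prior $\pi_R$. In particular, $\pi_R$ dominates the reference prior.

Two approaches to this result are available. The proof in [16] computes the risk. It factors the model by conditional reducibility, evaluates a matrix integral for each factor, expresses each conditional risk by multivariate gamma and digamma functions, and differentiates twice. The other approach, indicated in Section 8 of [16], appeals to the optimality of right Haar priors among equivariant procedures (see [3, 13, 14, 15]). This general theorem accounts for the location of the minimum, but it does not address convexity.

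In this paper, both assertions are read off from one identity,
$$
R^{\mu,\nu}(\mathbf t_R+\mathbf s)-R^{\mu,\nu}(\mathbf t_R)=F(\mathbf s)-\mathbf s\cdot\nabla F(0),
$$
where $F$ is the log-normalizer of an exponential family and $F(0)=0$ (see Theorem 1). The function $F$ never has to be evaluated. The only matrix calculus required is the Jacobian of the block Cholesky factorization.

The ingredients are classical. Under a right Haar prior, a pivot has the same posterior and sampling distributions (see [8, 10, 12, 17], and [1, 7] for normal models). Proposition 2 is an instance of this principle, which we prove directly by a block form of the Bartlett decomposition. The comparison of two predictive densities through a ratio of marginal densities is familiar from the normal location model (see [11]). Our contribution is to combine these ideas into the identity above, which replaces the computation of the risk.

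Section 2 fixes the model and the priors. Section 3 constructs the pivot, and Section 4 proves the theorem. Section 5 recovers the asymptotic result of [16] as a by-product, and Section 6 compares the proof with the invariance argument. The Jacobian is computed in Appendix A.

## 2. Wishart models and their prior distributions

In this section, we describe the prediction problem, mostly in the notation of [16].

Let $E_r^+$ be the cone of positive definite $r\times r$ matrices, either real symmetric ($d=1$) or complex Hermitian ($d=2$). Its dimension is $n=r+r(r-1)d/2$. We write $|x|$ for the determinant and $dx$ for the Lebesgue measure in the independent real coordinates of $x$. For $\lambda>(r-1)d/2$ and $\xi\in E_r^+$, the Wishart distribution $W_r(\lambda,\xi)$ has density
$$
p^\lambda(x\mid\xi)=\frac{1}{\Gamma_r(\lambda)}\,|x\xi|^{\lambda}\,e^{-\operatorname{tr}(x\xi)}\,|x|^{-n/r}. \tag{1}
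$$
We use three textbook facts (see [6, 9]).

- **(W1)** The measure $|x|^{-n/r}dx$ is invariant under $x\mapsto gxg^*$ for every invertible $g$.
- **(W2)** The integral $\int_{E_k^+}|x|^{c}e^{-\operatorname{tr}x}\,dx$ is finite if and only if $c>-1$.
- **(W3)** If $X\sim W_r(\mu,\xi)$ and $Y\sim W_r(\nu,\xi)$ are independent, then $X+Y\sim W_r(\mu+\nu,\xi)$ and $E[Y]=\nu\xi^{-1}$.

With $X$ and $Y$ as in (W3), we observe $X$ and predict $Y$. A predictive density $\delta(y\mid x)$ has risk
$$
R^{\mu,\nu}(\xi,\delta):=E\left[\log\frac{p^\nu(Y\mid\xi)}{\delta(Y\mid X)}\right].
$$

Fix a partition $r=k^{(1)}+\cdots+k^{(h)}$, and put $r_{(i)}:=k^{(1)}+\cdots+k^{(i)}$ and $r_{(0)}:=0$. All matrices are divided into blocks accordingly. Let $x_{\le i}$ be the principal submatrix formed by blocks $1,\dots,i$, and let $\xi_{\ge i}$ be the one formed by blocks $i,\dots,h$. Define $a(\xi),b(x)\in\mathbb R^h$ by
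$$
a^{(i)}(\xi):=\log\frac{|\xi_{\ge i}|}{|\xi_{\ge i+1}|},\qquad
b^{(i)}(x):=\log\frac{|x_{\le i}|}{|x_{\le i-1}|},
$$
where an empty determinant equals $1$. The coordinates of $a(\xi)$ sum to $\log|\xi|$.

The number $e^{a^{(i)}(\xi)}$ is the determinant of the Schur complement denoted by $\xi_0^{(i)}$ in [16]. The priors studied there are therefore
$$
\pi_{\mathbf t}(\xi)\,d\xi=e^{\mathbf t\cdot a(\xi)}\,d\xi,\qquad \mathbf t\in\mathbb R^h .
$$
The Jeffreys prior, the reference prior, and the right invariant prior $\pi_R$ correspond respectively to
$$
t_J^{(i)}=-1-\frac{r-1}{2}d,\qquad
t_C^{(i)}=-1-\frac{r_{(i)}-1}{2}d,\qquad
t_R^{(i)}=-1-\frac{r_{(i-1)}+r_{(i)}-1}{2}d. \tag{2}
$$
For $\lambda>(r-1)d/2$, all three points lie in the open convex set
$$
T^\lambda:=\left\{\mathbf t\in\mathbb R^h \;\middle|\; t^{(i)}>-\lambda-\frac{r_{(i-1)}}{2}d-1\ \text{ for all } i\right\}.
$$
When the posterior under $\pi_{\mathbf t}$ given $X=x$ is proper, the Bayesian predictive density $\delta_{\mathbf t}(y\mid x)$ is the posterior mean of $p^\nu(y\mid\xi)$. We write $\delta_R:=\delta_{\mathbf t_R}$.

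## 3. Reversal of block Cholesky factors

In this section, we show that the correspondence $g^*g\leftrightarrow gg^*$ turns a Wishart distribution into a posterior distribution under $\pi_R$.

For an invertible upper-triangular block matrix $g$, put $\ell(g):=\left(\log|g_{ii}g_{ii}^*|\right)_{i=1}^h$. Triangularity gives $(g\xi g^*)_{\ge i}=g_{\ge i}\,\xi_{\ge i}\,g_{\ge i}^*$ and $(g^*xg)_{\le i}=g_{\le i}^*\,x_{\le i}\,g_{\le i}$. Hence
$$
a(g\xi g^*)=a(\xi)+\ell(g),\qquad b(g^*xg)=b(x)+\ell(g). \tag{3}
$$
In particular, $a(gg^*)=b(g^*g)=\ell(g)$.

Let $\mathcal G$ be the set of such $g$ whose diagonal blocks are positive definite. As coordinates on $\mathcal G$ we use $D_i:=g_{ii}^2$ and $g_{ij}$ for $i<j$, and we put $dg:=\prod_i dD_i\prod_{i<j}dg_{ij}$. The next proposition explains the value of $\mathbf t_R$.

**Proposition 1.** *The maps $g\mapsto x=g^*g$ and $g\mapsto\xi=gg^*$ are diffeomorphisms from $\mathcal G$ onto $E_r^+$, and under these maps*
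$$
|x|^{-n/r}\,dx=\prod_{i=1}^h|D_i|^{-1-(r_{(i)}-1)d/2}\,dg=\pi_R(\xi)\,d\xi. \tag{4}
$$

**Proof:** See Appendix A. ∎

Our pivot is
$$
U(x,\xi):=b(x)+a(\xi).
$$
With $\mathbf c_\lambda:=\mathbf t_R+(\lambda+n/r)(1,\dots,1)$, define
$$
q^\lambda(\xi\mid x):=\frac{1}{\Gamma_r(\lambda)}\,e^{\mathbf c_\lambda\cdot U(x,\xi)-\operatorname{tr}(x\xi)}\,|\xi|^{-n/r}. \tag{5}
$$
As a function of $\xi$, this is proportional to $p^\lambda(x\mid\xi)\pi_R(\xi)$.

**Proposition 2.** *Let $\lambda>(r-1)d/2$. Then $q^\lambda(\cdot\mid x)$ is a probability density, and hence is the posterior density under $\pi_R$. Moreover, there is a distribution $Q_\lambda$ on $\mathbb R^h$ with the following properties.*

*(i) For each fixed $\xi$, the distribution of $U(x,\xi)$ under $p^\lambda(x\mid\xi)\,dx$ is $Q_\lambda$.*

*(ii) For each fixed $x$, the distribution of $U(x,\xi)$ under $q^\lambda(\xi\mid x)\,d\xi$ is $Q_\lambda$.*

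*(iii) The function $K_\lambda(\mathbf s):=\log\int e^{\mathbf s\cdot \mathbf u}\,Q_\lambda(d\mathbf u)$ is finite if and only if $\mathbf t_R+\mathbf s\in T^\lambda$.*

**Proof:** In (i), write $\xi=vv^*$ with $v\in\mathcal G$ and substitute $z=v^*xv$. By (W1) and (3), the measure becomes $p^\lambda(z\mid I)\,dz$ and $U$ becomes $b(z)$. In (ii), write $x=u^*u$ with $u\in\mathcal G$ and substitute $\eta=u\xi u^*$. In the same way, the measure becomes $q^\lambda(\eta\mid I)\,d\eta$ and $U$ becomes $a(\eta)$.

Now put $z=g^*g$ and $\eta=gg^*$ with $g\in\mathcal G$. These matrices have the same trace and the same determinant, so (4) gives
$$
p^\lambda(z\mid I)\,dz=q^\lambda(\eta\mid I)\,d\eta
=\frac{1}{\Gamma_r(\lambda)}\prod_{i}|D_i|^{\lambda-1-(r_{(i)}-1)d/2}e^{-\operatorname{tr}D_i}\prod_{i<j}e^{-\operatorname{tr}(g_{ij}g_{ij}^*)}\,dg. \tag{6}
$$
Thus $q^\lambda(\cdot\mid x)$ has total mass $1$. Since $b(z)=a(\eta)=(\log|D_i|)_{i=1}^h$, properties (i) and (ii) hold with $Q_\lambda$ the distribution of this vector under (6).

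By (6) and (W2), $K_\lambda(\mathbf s)$ is finite exactly when $s^{(i)}+\lambda>(r_{(i)}-1)d/2$ for all $i$. By (2), this is the condition in (iii). ∎

Because $K_\lambda$ is finite near $0$, the distribution $Q_\lambda$ has a finite mean, equal to $\nabla K_\lambda(0)$.

## 4. Convexity of risks of Bayesian predictive distributions

In this section, we prove Theorem 2 of [16], including the constancy of the risk and the uniqueness of the minimizer.

**Theorem 1.** *Let $\mu,\nu>(r-1)d/2$. The posterior under $\pi_{\mathbf t}$ given $X=x$ is proper if and only if $\mathbf t\in T^\mu$. For such $\mathbf t$, the risk $R^{\mu,\nu}(\xi,\delta_{\mathbf t})$ is a finite number $R^{\mu,\nu}(\mathbf t)$ that does not depend on $\xi$. The function $R^{\mu,\nu}(\mathbf t)$ is strictly convex on $T^\mu$, and its unique minimizer is $\mathbf t_R$.*

**Proof:** As functions of $\xi$, the product $p^\nu(y\mid\xi)\,q^\mu(\xi\mid x)$ and the density $q^{\mu+\nu}(\xi\mid x+y)$ are proportional. Integrating over $\xi$ identifies the factor and gives Bayes' formula in the form (see [2])
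$$
p^\nu(y\mid\xi)\,q^\mu(\xi\mid x)=\delta_R(y\mid x)\,q^{\mu+\nu}(\xi\mid x+y). \tag{7}
$$
By (5) and (7),
$$
\log\frac{p^\nu(Y\mid\xi)}{\delta_R(Y\mid X)}
=\log\frac{\Gamma_r(\mu)}{\Gamma_r(\mu+\nu)}+\mathbf c_{\mu+\nu}\cdot U(X+Y,\xi)-\mathbf c_\mu\cdot U(X,\xi)-\operatorname{tr}(Y\xi).
$$
By Proposition 2(i) and (W3), each term has a finite mean that does not depend on $\xi$. So $\delta_R$ has a finite constant risk $R^{\mu,\nu}(\mathbf t_R)$.

Let $\mathbf t=\mathbf t_R+\mathbf s$, so that $\pi_{\mathbf t}=e^{\mathbf s\cdot a}\pi_R$. By Proposition 2(ii) and (iii), the posterior under $\pi_{\mathbf t}$ is proper exactly when $\mathbf t\in T^\mu$, and its density is then $e^{\mathbf s\cdot U(x,\xi)-K_\mu(\mathbf s)}q^\mu(\xi\mid x)$. For $\mathbf t\in T^\mu\subset T^{\mu+\nu}$, put
$$
F(\mathbf s):=K_\mu(\mathbf s)-K_{\mu+\nu}(\mathbf s),\qquad
S(x,y):=U(x,\xi)-U(x+y,\xi)=b(x)-b(x+y).
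$$
Multiply (7) by $e^{\mathbf s\cdot U(x,\xi)-K_\mu(\mathbf s)}$ and integrate over $\xi$. Since $S$ does not involve $\xi$, Proposition 2(ii) with $\lambda=\mu+\nu$ yields
$$
\delta_{\mathbf t}(y\mid x)=e^{\mathbf s\cdot S(x,y)-F(\mathbf s)}\,\delta_R(y\mid x). \tag{8}
$$
By Proposition 2(i) and (W3), $E[S(X,Y)]=\nabla K_\mu(0)-\nabla K_{\mu+\nu}(0)=\nabla F(0)$. Taking logarithms and expectations in (8), we obtain
$$
R^{\mu,\nu}(\xi,\delta_{\mathbf t})-R^{\mu,\nu}(\mathbf t_R)=F(\mathbf s)-\mathbf s\cdot\nabla F(0). \tag{9}
$$
In particular, the risk of $\delta_{\mathbf t}$ is finite and constant.

Finally, integrating (8) over $y$ at $x=I$ gives
$$
F(\mathbf s)=\log\int_{E_r^+}e^{\mathbf s\cdot S(I,y)}\,\delta_R(y\mid I)\,dy .
$$
By Hölder's inequality, $F$ is convex. Since $\delta_R>0$ and $S$ is continuous, the convexity is strict unless $\mathbf w\cdot S(I,y)$ is constant in $y$ for some $\mathbf w\neq0$. No such $\mathbf w$ exists, because $S^{(i)}(I,y)=-k^{(i)}\log(1+y_i)$ for $y=\operatorname{diag}(y_1I,\dots,y_hI)$. The right side of (9) is therefore strictly convex. Its gradient vanishes at $\mathbf s=0$, which is thus its unique minimizer. ∎

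For $h\ge2$, (2) shows that $\mathbf t_C\ne\mathbf t_R$ and $\mathbf t_J\neq\mathbf t_R$. Hence $\pi_R$ dominates both the reference prior and the Jeffreys prior for all $\mu,\nu>(r-1)d/2$.

## 5. Explicit and asymptotic forms of risk differences

In this section, we evaluate $F$ in order to recover two further results of [16]. Theorem 1 does not depend on this evaluation.

Under (6), the matrices $D_i$ are independent and $D_i\sim W_{k^{(i)}}(\lambda-r_{(i-1)}d/2,\,I)$. The function $\Gamma_k(\alpha)$ is a constant multiple of $\prod_{j=1}^k\Gamma(\alpha-(j-1)d/2)$ (see [9]). With $\mu_j:=\mu-(j-1)d/2$ and the beta function $B$, it follows that
$$
F(\mathbf s)=\sum_{i=1}^hF_i\bigl(s^{(i)}\bigr),\qquad
F_i(s):=\sum_{j=r_{(i-1)}+1}^{r_{(i)}}\log\frac{B(\mu_j+s,\nu)}{B(\mu_j,\nu)}. \tag{10}
$$
Thus (9) is a sum of $h$ terms, and the $i$-th term is positive unless $s^{(i)}=0$. For $h=2$, we have $t_C^{(1)}=t_R^{(1)}\ne t_J^{(1)}$ and $t_C^{(2)}=t_J^{(2)}\neq t_R^{(2)}$. This gives $R^{\mu,\nu}(\mathbf t_R)<R^{\mu,\nu}(\mathbf t_C)<R^{\mu,\nu}(\mathbf t_J)$, which is Proposition 3 of [16].

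Theorem 1 of [16] also follows, with the sharper remainder noted in Section 6 of that paper.

**Corollary 1.** *For fixed $\nu>(r-1)d/2$ and $\mathbf t\in\mathbb R^h$, as $\mu\to\infty$,*
$$
R^{\mu,\nu}(\mathbf t)-R^{\mu,\nu}(\mathbf t_R)=\frac{\nu}{2\mu^2}\sum_{i=1}^hk^{(i)}\left(t^{(i)}-t_R^{(i)}\right)^2+O\left(\mu^{-3}\right).
$$

**Proof:** We have $\mathbf t\in T^\mu$ for large $\mu$. Stirling's expansion gives $(\log\Gamma)''(z)=z^{-1}+\tfrac12z^{-2}+O(z^{-3})$. By (10), $F_i''(s)=k^{(i)}\nu\mu^{-2}+O(\mu^{-3})$ uniformly for bounded $s$. Apply Taylor's formula to (9). ∎

## 6. Comparison with the invariance argument

In this section, we relate the proof to the general theory of right Haar priors.

That theory compares $\delta_R$ with every equivariant predictive distribution, which is a larger class than $\{\delta_{\mathbf t}\}$. To apply it here, one must identify $\pi_R$ with the image of a right Haar measure of the upper-triangular block group, and check the propriety and equivariance of each $\delta_{\mathbf t}$. These verifications alone involve work comparable to Section 3. The general theorem is then still needed. Its versions in [3, 13] assume a simply transitive action on the parameter space, so they must be adapted when some $k^{(i)}>1$. Convexity requires a further argument.

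The present proof uses instead the special form of the family. By (8), the densities $\delta_{\mathbf t}$ form an exponential family through $\delta_R$. In such a family, the expected negative log-density is convex and is minimized where the mean of the sufficient statistic matches its true mean (see [4]). Proposition 2 supplies this match at $\mathbf t_R$, because the same function $K_\lambda$ describes both the posterior and the sampling distribution.

## Appendix A. Jacobians of block Cholesky factorizations

**Proof of Proposition 1:** In blocks, the equation $x=g^*g$ reads
$$
x_{ii}=D_i+\sum_{l<i}g_{li}^*g_{li},\qquad
x_{ij}=D_i^{1/2}g_{ij}+\sum_{l<i}g_{li}^*g_{lj}\quad(i<j).
$$
For $x\in E_r^+$, these equations are solved uniquely and smoothly, one block row at a time from the top. Each $D_i$ is the Schur complement of $x_{\le i-1}$ in $x_{\le i}$, and so is positive definite.

Order the variables in the same way, with $D_i$ first in its row. The Jacobian matrix is then block triangular. Its diagonal blocks are identities and the maps $g_{ij}\mapsto D_i^{1/2}g_{ij}$, which have real determinants $|D_i|^{k^{(j)}d/2}$. Hence
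$$
dx=\prod_i|D_i|^{(r-r_{(i)})d/2}\,dg .
$$

Likewise, $\xi=gg^*$ reads
$$
\xi_{jj}=D_j+\sum_{l>j}g_{jl}g_{jl}^*,\qquad
\xi_{ij}=g_{ij}D_j^{1/2}+\sum_{l>j}g_{il}g_{jl}^*\quad(i<j),
$$
and is solved one block column at a time from the right. The map $g_{ij}\mapsto g_{ij}D_j^{1/2}$ has real determinant $|D_j|^{k^{(i)}d/2}$, so
$$
d\xi=\prod_i|D_i|^{r_{(i-1)}d/2}\,dg .
$$

We have $|x|=\prod_i|D_i|$, and (3) gives $\pi_R(\xi)=\prod_i|D_i|^{t_R^{(i)}}$. Therefore (4) follows from
$$
-\frac nr+\frac{r-r_{(i)}}{2}d=-1-\frac{r_{(i)}-1}{2}d=t_R^{(i)}+\frac{r_{(i-1)}}{2}d. \qquad ∎
$$
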